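# Binary Residual Calibration with Exponentially Small Harm to Every Decision Maker

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc refinement uses held-out data to correct a deployed probability forecast, called the anchor. A correction that improves one loss can hurt users who have another. We determine, up to constant factors, the cost of protecting all of them.

For binary outcomes, $n$ i.i.d. calibration samples and any fixed candidate refinement, we construct a randomized forecast that, with probability $1-\delta$, is worse than the anchor by at most $O(\eta)$ under every bounded proper loss. No distributional assumption is needed. For $\eta,\delta\le 1/n$, put $\kappa=\min\{1,\log(1/\eta)\log(1/\delta)/n\}$. Depending on the tuning, the regret to the candidate is $O(\kappa^{2/3})$ in Brier score or $O(\kappa^{1/2})$ uniformly over bounded proper losses. Both rates are optimal for large $n$.

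Consequently, a universally consistent refinement on $[0,1]^d$ can have expected harm $e^{-s_n}$ if and only if $s_n=o(\sqrt n)$. We also prove that the distribution-free guarantee is impossible for deterministic forecasts and for probability vectors over three or more classes.

## 1 Introduction

A confidence score is usually shared by users with different costs. One clinic may refer a patient at a predicted risk of 5%, and another at 40%. Before replacing a deployed score, one would like to know that neither clinic will be worse off.

Wang, Yu and Ming (2026) propose Local Adaptive Probability Estimation (LAPE), which mixes an anchor with the label frequencies of nearby calibration samples. Their aim is to exploit local evidence without giving up the stability of the anchor. They prove consistency, which does not compare the result with the anchor at any finite sample size. Hold-out selection provides such a comparison for one loss (Zhou, 2026). Omniprediction provides it for all bounded proper losses, with an error of order $n^{-1/2}$ up to logarithms (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025). This leaves a basic question: *how small can the harm to the worst-affected user be, if the refinement must also keep its gains?*

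We answer it with *Ramped Anchor Projection* (RAP), a wrapper around any refinement. RAP moves the anchor toward an auxiliary forecast with a probability that grows exponentially along the range of anchor values. The gain from inputs already moved then covers the risk of moving the next ones.

Our contributions are the following.

1. For binary outcomes and randomized forecasts, RAP makes the harm exponentially small under every distribution. For example, harm $n^{-100}$ is compatible with regret $O(\log n/\sqrt n)$ under all bounded proper losses, or with Brier regret $O((\log^2 n/n)^{2/3})$.
2. We prove lower bounds that match up to constants, including all logarithms, for large $n$, failure probability $\delta\le1/n$, and harm below a constant multiple of $\sqrt{\log(n/\delta)/n}$.
3. We identify the order of the best harm exponent compatible with universal consistency on $[0,1]^d$, and with the minimax Lipschitz rate when $d\ge2$.
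4. We show that both randomization and the restriction to binary outcomes are necessary.

## 2 Preliminary

### 2.1 Problem Setup

Let $(X,Y)\sim P$ with $Y\in\{0,1\}$, and let $p(x)=\mathbb P(Y=1\mid X=x)$. We are given an anchor $\pi:\mathcal X\to[0,1]$, a finite set $\mathcal Q$ of candidates $q:\mathcal X\to[0,1]$, and $n$ i.i.d. calibration samples independent of both.

A *refinement* returns a rule that draws a forecast $A\in[0,1]$ given $X$. It is *deterministic* if the returned rule is always a function of $X$. The symbols $\mathbb E,\mathbb P$ refer to a fresh $(X,Y)$ and the draw of $A$. The symbols $\mathbf E,\mathbf P$ refer to the calibration samples and any training randomness.

A user with threshold $t\in[0,1]$ has loss and risk
$$\ell_t(a,y)=t(1-y)\mathbb I\{a>t\}+(1-t)y\,\mathbb I\{a\le t\},\qquad R_t(A)=\mathbb E\,\ell_t(A,Y).$$
Thus
$$\ell_t(a,y)-\ell_t(b,y)=(t-y)\big(\mathbb I\{a>t\}-\mathbb I\{b>t\}\big).\tag{1}$$
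Define
$$\mathrm{Harm}(A)=\sup_{t\in[0,1]}\{R_t(A)-R_t(\pi)\}\in[0,1].$$
Under any proper loss with values in $[0,1]$, the risk of $A$ exceeds that of $\pi$ by at most $2\,\mathrm{Harm}(A)$ (Lemma B.1). This covers every user who best-responds to the forecast in a decision problem with losses in $[0,1]$. A refinement is *$(\eta,\delta)$-harmless* if $\mathbf P(\mathrm{Harm}(A)>\eta)\le\delta$ for every $P$.

We measure the gain given up in two ways:
$$\mathrm{Reg}_\infty(A)=\max_{q\in\mathcal Q}\sup_t\{R_t(A)-R_t(q)\},\qquad 
\mathrm{Reg}_\omega(A)=\max_{q\in\mathcal Q}\int_0^1\{R_t(A)-R_t(q)\}\,\omega(t)\,dt.$$
Here $\omega\ge0$ is a bounded weight. The choice $\omega\equiv2$ gives the Brier regret, written $\mathrm{Reg}_2$. Throughout,
$$L=\log(n/\delta),\qquad \lambda=L/n.$$

### 2.2 Motivation

Two informal observations explain the difficulty.

**Observation 1.** A gain in one loss does not certify another. On the binary MHIST task with the Feature Clipping anchor, Wang et al. (2026) report that LAPE improves log loss by 2.86% and lowers accuracy by 0.56%.

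**Observation 2.** Checking every threshold runs into an edge effect. Suppose the anchor is uniform on $[0.3,0.4]$ and the data suggest $p\approx0.6$. If we raise every forecast, a user with threshold just above $0.3$ changes her decision on a group too small for the sample to check. Leaving that group untouched merely moves the edge to the next group.

RAP therefore softens the edge. It moves the first group with a tiny probability, and multiplies this probability by a constant each time it passes a group large enough to check.

## 3 Ramped Anchor Projection

### 3.1 General Methodology

RAP has two parameters: a resolution $r\in[1/n,1]$, which is a power of two, and a ramp length $k\in\{0\}\cup[1,\infty)$. Rescale $\omega$ so that $\omega\le1$. Set $\gamma=C_0\lambda$, where $C_0\ge1$ is the universal constant of Lemma B.2. Split the data into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $N=\lfloor n/3\rfloor$.

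Let $h=r/4$ and $\mathcal V=\{0,h,\dots,1\}$. Let $\mathcal I$ consist of the dyadic intervals $I=[a_I,a_I+|I|)$ that meet $[0,1]$ and have $r\le|I|\le1$. Put
$$I^-=a_I-|I|,\qquad I^+=a_I+2|I|.$$
For $v\in\mathcal V$, let $A^\circ(x,v)$ be the projection of $\pi(x)$ onto $[I^-,I^+]$, where $I\ni v$ has length $r$. Then $|A^\circ-v|\le2r$, and $A^\circ$ is either $\pi(x)$ or a point of $\mathcal V$.

**Step 1: Auxiliary forecast.** The *cut points* are the points of $\mathcal V$ together with the values of $\pi$ and of all candidates on $\mathcal D_1$. Define
$$s_{q,t}=\mathbb I\{A^\circ>t\}-\mathbb I\{q(x)>t\},\qquad g_q=\int_{A^\circ}^{q(x)}\omega(t)\,dt.$$
Let $\mathcal F$ consist of the test functions
$$\pm\frac{|I|}{52}\,\mathbb I\{v\in I,\ \pi(x)\in J\},\qquad -\frac r{52}\,s_{q,t},\qquad \frac{g_q}{52}.$$
Here $I\in\mathcal I$, $q\in\mathcal Q$, $t$ is a cut point, and $J$ is any interval whose endpoints are cut points.

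We pass once through $\mathcal D_2=\{(X_i,Y_i)\}_{i\le N}$, starting from weights $\theta_{1,f}=1$. In round $i$, put $\psi(v)=\sum_f\theta_{i,f}f(x,v)$ and define a distribution $M_i(\cdot\mid x)$ on $\mathcal V$:

- If $\psi(0)\le0$, choose $0$.
- Otherwise, if $\psi(1)\ge0$, choose $1$.
- Otherwise, take the first $v$ with $\psi(v)>0\ge\psi(v+h)$, and mix $v$ and $v+h$ so that $\psi$ has mean zero.

Draw $V_i\sim M_i(\cdot\mid X_i)$ and update
$$u_{i,f}=f(X_i,V_i)(Y_i-V_i)-h|f(X_i,V_i)|,\qquad \theta_{i+1,f}=\theta_{i,f}\,e^{u_{i,f}-u_{i,f}^2}.$$
The auxiliary forecast $V$ at $x$ is drawn from $N^{-1}\sum_iM_i(\cdot\mid x)$.

**Step 2: Exponential ramps.** Draw $V$ independently at each input of $\mathcal D_3$. Let $\hat\nu(I,J)$ be the fraction of these inputs with $V\in I$ and $\pi\in J$. Define
$$w_I=\frac{5\gamma}{|I|^2},\qquad \varphi_I(z)=\min\{1,e^{z/w_I-k}\},$$
$$\rho_I^-(a)=\varphi_I\big(\hat\nu(I,[0,a])\big),\qquad \rho_I^+(a)=\varphi_I\big(\hat\nu(I,[a,1])\big).$$

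**Step 3: Anchor projection.** At a query $x$, draw $V$ and an independent uniform $U\in[0,1]$. Set
$$T^-=\max\{I^-:V\in I\in\mathcal I,\ U\le\rho_I^-(\pi(x))\},$$
$$T^+=\min\{I^+:V\in I\in\mathcal I,\ U\le\rho_I^+(\pi(x))\},$$
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Return the projection $A$ of $\pi(x)$ onto $[T^-,T^+]$.

The forecast $A$ lies between $\pi(x)$ and $V$, and it equals $A^\circ$ when $k=0$. The running time is polynomial in $n$ and $|\mathcal Q|$.

### 3.2 Applying RAP to Local Refinements

To protect LAPE or another local method, fit it on half of the calibration set. Then run RAP on the other half with the fitted forecast as the candidate.

For log loss, suppose the anchor and the candidates take values in $[\tau,1-\tau]$. Use $\omega(t)=\mathbb I\{\tau\le t\le1-\tau\}/(t(1-t))$ and clip $A$ to this interval. Then $\mathrm{Reg}_\omega$ is the log-loss regret. Clipping cannot increase the harm: it leaves $R_t(A)$ unchanged for $t\in[\tau,1-\tau)$ and makes it equal to $R_t(\pi)$ for all other $t$.

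## 4 Extension to Multiclass Scenarios

With $K$ classes, RAP applies directly to top-label confidence, by letting $Y$ indicate that the anchor's predicted class is correct. No such extension exists for the full probability vector.

For vector forecasts, define harm as the largest increase in risk over all finite decision problems with losses in $[0,1]$, where the user best-responds to the forecast.

**Theorem 4.1 (Three classes).** *There is a universal $c>0$ with the following property. For every $K\ge3$ and every $n$, there are a finite input space, an anchor and a constant candidate such that every refinement has, under some distribution, expected harm at least $c$ or expected Brier regret at least $c$.*

## 5 Theoretical Results

All proofs are in Appendix B. Define
$$k_2=\log\!\Big(e+\frac{\lambda^{2/3}}{\eta}\Big),\qquad \Psi_2=\min\Big\{1,\ \Big(\frac\lambda\eta\Big)^2,\ (k_2\lambda)^{2/3}\Big\},$$
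$$k_\infty=\log\!\Big(e+\frac{\lambda^{1/2}}{\eta}\Big),\qquad \Psi_\infty=\min\big\{1,\ (k_\infty\lambda)^{1/2}\big\}.$$
For $\eta=0$, set $\Psi_2=\Psi_\infty=1$.

**Theorem 5.1 (Guarantee of RAP).** *There is a universal $C$ with the following property. Let $n\ge3$, $0<\delta<1$, $0<\eta\le\sqrt\lambda$ and $|\mathcal Q|\le n/\delta$. For each statement below, RAP has a tuning that does not depend on $P$ and makes the statement hold with probability at least $1-\delta/n$ under every $P$.*

*(a) For a given weight $0\le\omega\le W$: $\ \mathrm{Harm}(A)\le\eta$ and $\mathrm{Reg}_\omega(A)\le CW\Psi_2$.*

*(b) $\mathrm{Harm}(A)\le\eta$ and $\mathrm{Reg}_\infty(A)\le C\Psi_\infty$.*

*The regret bounds also hold in expectation.*

**Theorem 5.2 (Optimality).** *There is a universal $c>0$ with the following property. Let $\delta\le1/n$, $n\ge3$, $\lambda\le c$ and $0\le\eta\le c\sqrt\lambda$. For each statement below, there are an anchor and a single candidate on $\mathcal X=[0,1]$ such that every $(\eta,\delta)$-harmless refinement satisfies the statement under some $P$.*

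*(a) $\mathbf E\,\mathrm{Reg}_2(A)\ge c\Psi_2$.*

*(b) $\mathbf E\,\mathrm{Reg}_\infty(A)\ge c\Psi_\infty$.*

*(c) If the refinement is deterministic, $\mathbf E\,\mathrm{Reg}_2(A)\ge c\min\{1,(\lambda/\eta)^2\}$.*

*Part (a) also holds for $1/n<\delta\le1/10$, provided $e^{-\sqrt n}\le\eta\le n^{-3/5}$.*

For $\eta,\delta\le1/n$ and $\lambda\le c$, we have $L\asymp\log(1/\delta)$ and $k_2\asymp k_\infty\asymp\log(1/\eta)$. This gives the rates in the abstract; smaller $\delta$ is covered by monotonicity. Exactly zero harm forces constant worst-case regret. For deterministic forecasts, harm $1/n$ already does.

The next result addresses the question that motivates LAPE: how much stability is compatible with learning the true probabilities?

**Corollary 5.3 (Local refinement).** *Let $\mathcal X=[0,1]^d$ and $s_n\ge0$. Consider refinements satisfying $\mathbf E\,\mathrm{Harm}(A)\le e^{-s_n}$ for every $n$, every anchor and every $P$.*

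*(a) One of them satisfies $\mathbf E\,\mathbb E(A-p(X))^2\to0$ for every anchor and every $P$ if and only if $s_n=o(\sqrt n)$.*

*(b) Let $d\ge2$. One of them has $\mathbf E\,\mathbb E(A-p(X))^2=O(n^{-2/(d+2)})$, uniformly over anchors, input distributions and 1-Lipschitz $p$, if and only if $s_n=O(n^{(d-1)/(2d+4)})$.*

The construction in (a) works with any $L^2$-consistent candidate. In particular, it preserves the consistency of binary LAPE under the assumptions of Wang et al. (2026, Theorem 5.1).

**Geometric Interpretation.** Checking a bias of size $\Delta$ takes input mass about $\lambda/\Delta^2$. A ramp passes $k$ such groups, so it gives up about $k\lambda$ in Brier score. The unit interval has room for about $1/\Delta$ separate ramps. Balancing $k\lambda/\Delta$ against the cost $\Delta^2$ of ignoring the bias gives $(k\lambda)^{2/3}$.

## 6 Conclusion

A randomized binary forecast can keep the gains of an arbitrary refinement while causing exponentially small harm to every decision maker. When the harm and the failure probability are at most $1/n$, the optimal cost is governed by the product $\log(1/\eta)\log(1/\delta)$.

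**Limitation.** Harm is averaged over inputs and over the randomization of the forecast, so it is not a guarantee for each individual. The constants are not optimized, and we report no experiments. For deterministic forecasts we prove only a lower bound.

## A Related Work

**Refinement of a fixed predictor.** Wang et al. (2026) prove consistency of a local correction. Li and Zhang (2026) and Zhou (2026) obtain minimax rates for correcting a black-box regressor. Zhou also bounds the increase in squared loss by a validation cost. These guarantees concern one error criterion.

**Guarantees for all proper losses.** The reduction to threshold losses goes back to Schervish (1989); see also Ehm et al. (2016) and Kleinberg et al. (2023). Omniprediction (Gopalan et al., 2022) seeks one forecast that competes with a class under many losses. Applied to $\{\pi\}\cup\mathcal Q$, the results of Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) bound both harm and regret by $\widetilde O(n^{-1/2})$.

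**Protecting one benchmark.** For a single loss, online algorithms can have very small regret to a designated expert (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011). The idea of starting with a tiny exposure and letting it grow exponentially comes from that literature. Our ramps run along anchor values instead of time.

**Position of RAP.** Step 1 adapts known tools: defensive forecasting (Foster, 1999; Vovk et al., 2005), second-order weights (Cesa-Bianchi et al., 2007), and online-to-batch multicalibration (Gupta et al., 2022; Collina et al., 2026). Its goal is close to calibeating (Foster and Hart, 2023). The new ingredients are the ramped dyadic projection and the matching lower bounds. For polynomially many candidates, Theorem 5.1(b) keeps the omniprediction rate up to logarithms while reducing the harm to any prescribed power of $1/n$.

## B Technical Proofs

### B.1 Notations

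We abbreviate $\pi(X),q(X),p(X)$ to $\pi,q,p$, and write $\nu(I,J)=\mathbb P(V\in I,\pi\in J)$. A *gap* is an open interval between consecutive cut points. Constants in $O(\cdot)$ are universal in Sections B.2–B.4.

### B.2 Preliminary Lemmas

We first recall the classical reduction to thresholds.

**Lemma B.1 (Proper losses).** *If $\ell$ is proper with values in $[0,1]$, then $\mathbb E\,\ell(A,Y)-\mathbb E\,\ell(\pi,Y)\le2\,\mathrm{Harm}(A)$.*

*Proof.* Put $\sigma(a)=\ell(a,0)-\ell(a,1)$. By properness, $G(a)=a\ell(a,1)+(1-a)\ell(a,0)$ is concave and Lipschitz, with supergradient $-\sigma(a)$. Hence $\sigma$ is nondecreasing and
$$\ell(a,y)=G(0)-\int_0^a\sigma+\sigma(a)(a-y).$$
Write $\sigma(a)-\sigma(0)$ as a nonnegative mixture, of total mass at most 2, of steps $\mathbb I\{a>t\}$ and steps $\mathbb I\{a\ge t\}$ with $t>0$. Each step contributes $(t-y)$ times itself to $\ell(a,y)$. By (1), a step of the first kind increases the risk by at most $\mathrm{Harm}(A)$. A step of the second kind is a limit of steps of the first kind. ∎

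The next lemma collects everything we need from the data.

**Lemma B.2 (Auxiliary forecast).** *Let $|\mathcal Q|\le n/\delta$. For a universal $C_0$, with probability at least $1-\delta/n$, the following hold for all $I\in\mathcal I$ and all intervals $J\subseteq[0,1]$:*
$$\big|\mathbb E[(Y-V)\,\mathbb I\{V\in I,\pi\in J\}]\big|\le\tfrac12|I|\,\nu(I,J)+\gamma/|I|,\tag{2}$$
$$\hat\nu(I,J)\le2\nu(I,J)+\gamma,\qquad \nu(I,J)\le2\hat\nu(I,J)+\gamma,\tag{3}$$
$$\mathrm{Reg}_\omega(A^\circ)\le6r^2+\gamma,\qquad \mathrm{Reg}_\infty(A^\circ)\le3r+\gamma/r.\tag{4}$$

*Proof.* Since $r\ge1/n$ and $|\mathcal Q|\le e^L$, we have $\Gamma:=N^{-1}\log(4e^L|\mathcal F|)=O(\lambda)$. We exclude four events, each of probability at most $e^{-L}/4$.

*Gaps.* Apply the quantile transform to $\pi$ or to a candidate. The probability that this function falls in any one gap is at most the largest spacing of $N$ uniform variables. That spacing exceeds $z$ with probability at most $(N+1)e^{-Nz}$. Outside the first event, every gap therefore has mass $O(\lambda)$ under $\pi$ and under every candidate.

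*Tests.* Condition on $\mathcal D_1$. For both values of $y$, the distribution $M_i$ satisfies
$$\sum_vM_i(v\mid x)\big\{\psi(v)(y-v)-h|\psi(v)|\big\}\le0.$$
At the endpoints this follows from the sign of $\psi$. In the mixed case $\psi$ has mean zero, so $y$ may be replaced by either support point.

Put $\xi_{i,f}=u_{i,f}-u_{i,f}^2$. We have $|u_{i,f}|\le2|f|\le1/2$ and $|\xi_{i,f}|\le3|f|\le1$. Since $e^{u-u^2}\le1+u$ for $u\ge-1/2$, and $|\psi|\le\sum_f\theta_{i,f}|f|$, the total weight $\sum_f\theta_{i,f}$ is a supermartingale. By Markov's inequality, outside the second event, $\sum_i\xi_{i,f}\le N\Gamma$ for all $f$.

Let $\mathbf E_i$ denote expectation given the rounds before $i$. Since $e^{-\xi}\le1-\xi+\xi^2$ for $|\xi|\le1$, the variable
$$\exp\Big\{\sum_i\big(\mathbf E_i[\xi_{i,f}-\xi_{i,f}^2]-\xi_{i,f}\big)\Big\}$$
has mean at most one. By a union bound, outside the third event, $N^{-1}\sum_i\mathbf E_i[\xi_{i,f}-\xi_{i,f}^2]\le2\Gamma$ for all $f$. Now $\xi-\xi^2\ge u-13f^2$, and $V$ is drawn from the average of the $M_i$. Hence
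$$\mathbb E[f(X,V)(Y-V)]\le h\,\mathbb E|f|+13\,\mathbb Ef^2+2\Gamma\qquad(f\in\mathcal F).\tag{5}$$

*Proof of (2).* If the endpoints of $J$ are cut points, (5) gives the bound $(h+|I|/4)\nu(I,J)+104\Gamma/|I|$, and $h\le|I|/4$. Any other interval lies between two such intervals that differ by at most two gaps. This adds $O(\lambda)$.

*Proof of (3).* Given the first two parts and their randomness, $N\hat\nu(I,J)$ is binomial. Thus $\mathbf Ee^{N\hat\nu}\le e^{2N\nu}$ and $\mathbf Ee^{-N\hat\nu}\le e^{-N\nu/2}$. Outside the fourth event, Markov's inequality and a union bound give (3), with additive term $O(\lambda)$, whenever the endpoints of $J$ are cut points. The same sandwich extends it to all $J$.

*Proof of (4).* Write $g=g_q$. Since $0\le\omega\le1$, we have $\int_{A^\circ}^q(t-A^\circ)\omega(t)\,dt\ge g^2/2$. By (1), the pointwise regret to $q$ is therefore
$$\int_{A^\circ}^q(Y-t)\omega(t)\,dt\le g(Y-V)+2r|g|-g^2/2.$$
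By (5), $\mathbb E[g(Y-V)]\le h\,\mathbb E|g|+\mathbb Eg^2/4+104\Gamma$. The first bound in (4) follows from $\frac94r|g|-\frac14g^2\le6r^2$.

For the second bound, (1) gives $R_t(A^\circ)-R_t(q)=\mathbb E[(t-Y)s_{q,t}]$. Since $|A^\circ-V|\le2r$, we have $(t-V)s_{q,t}\le2r$. If $t$ is a cut point, (5) gives
$$\mathbb E[(V-Y)s_{q,t}]\le r/2+104\Gamma/r.$$
Otherwise, rounding $t$ down to a cut point changes $s_{q,t}$ only when $\pi$ or $q$ lies in the gap containing $t$. This adds $O(\lambda)$. Taking $C_0$ large completes the proof. ∎

The main lemma shows that the ramps reduce the harm exponentially in $k$ at a cost linear in $k$.

**Lemma B.3 (Ramps).** *Suppose (2) and (3) hold. Then, for every $t\in[0,1]$,*
$$R_t(A)-R_t(\pi)\le\frac{15\gamma}{r}\,e^{-k},\qquad R_t(A)-R_t(A^\circ)\le\frac{612\,k\gamma}{r}.$$

*Proof.* Since $T^-<V<T^+$, identity (1) gives
$$R_t(A)-R_t(\pi)=\mathbb E[(t-Y)\mathbb I\{\pi\le t<T^-\}]+\mathbb E[(Y-t)\mathbb I\{T^+\le t<\pi\}].\tag{6}$$
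We begin with the first term, which comes from upward moves.

*Decomposition.* Let $\mathcal W$ be the maximal members of $\mathcal I$ with $I^->t$. They are disjoint. None has length one, because such an interval has $I^-\le0$. So each has a parent that fails the condition, which gives
$$I\subset(t+|I|,\ t+4|I|)\qquad(I\in\mathcal W).\tag{7}$$
Thus $\mathcal W$ has at most three intervals of each length, and $\sum_{I\in\mathcal W}|I|^{-1}\le6/r$.

Passing to a parent increases $\hat\nu(I,\cdot)$ and decreases $w_I$, so it increases $\rho_I^-$. Hence $T^->t$ exactly when $V\in I$ and $U\le\rho_I^-(\pi)$ for some $I\in\mathcal W$. The first term of (6) equals
$$\sum_{I\in\mathcal W}\mathbb E\big[(t-Y)\,\rho_I^-(\pi)\,\mathbb I\{V\in I,\ \pi\le t\}\big].\tag{8}$$

*Harm.* Fix $I\in\mathcal W$ and write $\rho=\rho_I^-$. By (7), (2) and (3), every interval $J$ satisfies
$$\mathbb E[(t-Y)\mathbb I\{V\in I,\pi\in J\}]\le-\frac{|I|}2\nu(I,J)+\frac\gamma{|I|}\le\frac{|I|}4\big(w_I-\hat\nu(I,J)\big).$$
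The sets $J_u=\{a\le t:\rho(a)\ge u\}$ are intervals, because $\rho$ is nondecreasing. Integrating over $0<u\le\rho(t)$ bounds the summand in (8) by
$$\frac{|I|}4\Big(w_I\rho(t)-\int_{[0,t]}\rho(a)\,\hat\nu(I,da)\Big).$$

Let $0=z_0<z_1<\dots<z_j$ be the cumulative masses of the atoms of $\hat\nu(I,\cdot)$ in $[0,t]$. The function $\varphi_I$ is nondecreasing, and $w_I\varphi_I'\le\varphi_I$ almost everywhere. Therefore
$$\int_{[0,t]}\rho\,d\hat\nu=\sum_{i\le j}\varphi_I(z_i)(z_i-z_{i-1})\ge\int_0^{z_j}\varphi_I\ge w_I\big(\rho(t)-e^{-k}\big).$$
The summand is thus at most $|I|w_Ie^{-k}/4=5\gamma e^{-k}/(4|I|)$. Hence (8) is at most $7.5\gamma e^{-k}/r$.

*Cost.* If $k=0$, then $A=A^\circ$, so let $k\ge1$. The forecast $A^\circ$ is obtained by replacing every ramp by one. Upward moves therefore contribute
$$\sum_{I\in\mathcal W}\mathbb E\big[(Y-t)(1-\rho_I^-(\pi))\,\mathbb I\{V\in I,\pi\le t\}\big]$$
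to $R_t(A)-R_t(A^\circ)$.

The interval $J_0=\{a:\rho_I^-(a)<1\}$ has $\hat\nu(I,J_0)\le kw_I$, so $\nu(I,J_0)\le2kw_I+\gamma$. The positive level sets of $(1-\rho_I^-(a))\mathbb I\{a\le t\}$ are subintervals of $J_0$. Integrating (2) over them and using (7), each summand is at most
$$\tfrac92|I|(2kw_I+\gamma)+\gamma/|I|\le51k\gamma/|I|.$$
The sum is at most $306k\gamma/r$.

*Downward moves.* Use the maximal intervals with $I^+\le t$, which lie in $(t-4|I|,t-|I|)$. Replace $[0,t]$ by $(t,1]$, order its atoms from the right, and replace $\rho(t)$ by $\varphi_I(\hat\nu(I,(t,1]))$. The same two bounds follow, since (2) is two-sided. Adding the two directions proves the lemma. ∎

### B.3 Proof of Theorem 5.1

By scaling, assume $W=1$. Lemmas B.2 and B.3 give, with probability at least $1-\delta/n$,
$$\mathrm{Harm}(A)\le\frac{15C_0\lambda}{r}e^{-k},\qquad \mathrm{Reg}_\omega(A)=O\Big(r^2+\lambda+\frac{k\lambda}r\Big),\qquad \mathrm{Reg}_\infty(A)=O\Big(r+\frac{(k+1)\lambda}r\Big).$$
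Let $r$ be the least power of two that is at least $15C_0r_*$, with $k$ and $r_*$ as follows.

| $k$ | $r_*$ | Resulting regret |
|---|---|---|
| $0$ | $\lambda/\eta$ | $\mathrm{Reg}_\omega=O(r_*^2)$ |
| $k_2$ | $(k_2\lambda)^{1/3}$ | $\mathrm{Reg}_\omega=O(r_*^2)$ |
| $k_\infty$ | $(k_\infty\lambda)^{1/2}$ | $\mathrm{Reg}_\infty=O(r_*)$ |

In each row $r\ge1/n$, and the harm is at most $\lambda e^{-k}/r_*\le\eta$. The first row uses $\eta\le\sqrt\lambda$.

If the prescribed $r$ exceeds one, the tuning is to return the anchor. Its harm is zero, its regret is at most one, and $r_*$ is bounded below by a constant.

The better of the first two rows gives (a), and the third gives (b). The failure event adds at most $1/n\le\min\{\Psi_2,\Psi_\infty\}$ to the expected regret. ∎

### B.4 Proof of Theorem 5.2

We construct a family of distributions, show that a harmless refinement must use many ramps on it, and then choose the parameters.

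**Step 1: A hard family.** Fix integers $B,m\ge1$ and $0<\Delta\le1/(15B)$. Let $X$ be uniform on $(0,1]$, and let the candidate be $q(x)=\frac13+5B\Delta x$.

For $b\le B$, *block* $b$ is the interval $((b-\frac15)/B,\ b/B]$. Divide it into $m$ consecutive right-closed *cells*, each of mass $\mu=1/(5Bm)$. Outside the blocks, set $\pi=p=q$. Inside them, set $\pi=q-2\Delta$. Each cell is either *good*, with $p=q$, or *bad*, with $p=q-4\Delta$. Let $P_0$ be the distribution in which all cells are good.

Let $t_{b,j}$ be the anchor value at the right endpoint of cell $j$ in block $b$. For $t=t_{b,j}$, the following facts are immediate.

- In block $b$, cells $i\le j$ have $\pi\le t$, and cells $i>j$ have $\pi>t$.
- In block $b$, good cells have $p-t\in[\Delta,3\Delta]$, and bad cells have $t-p\in[\Delta,3\Delta]$.
- Outside block $b$, $p$ and $\pi$ lie on the same side of $t$. By (1), these inputs contribute nonnegatively to $R_t(A)-R_t(\pi)$.

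**Step 2: Ramps are necessary.**

**Proposition B.4.** *Let $n$ exceed a universal constant, $\delta\le1/10$ and $\varepsilon=10^{-6}$. Suppose*
$$\Delta\le\varepsilon,\qquad \mu\Delta^2\le\varepsilon\lambda,\qquad Bm\le n^2,\qquad \log(B/\delta)\ge L/7,\qquad 4^m\eta\le\mu\Delta.\tag{9}$$
*Then every $(\eta,\delta)$-harmless refinement satisfies:*

*(i) $\mathbf E\,\mathrm{Reg}_2\ge\Delta^2/20$ under some member of the family, and under $P_0$ if $L\ge48\log n$.*

*(ii) If $B=1$, then $\mathbf E\,\mathrm{Reg}_\infty\ge\Delta/10$ under some member.*

*If each cell is collapsed to its right endpoint and the refinement is deterministic, the last condition in (9) may be replaced by $\eta<\mu\Delta$.*

*Proof.* Put $\Lambda=L/16$. Make each cell bad independently, with prior odds $e^{-\Lambda}/7$. In this proof $\mathbf P$ includes the prior.

*The posterior stays uncertain.* For a given cell, let $Z=\sum_{i\le n}\zeta_i$ be the sample log-likelihood ratio of bad against good. All label probabilities lie in $[1/3,2/3]$. Hence $|\zeta_i|\le12\Delta$, and $\zeta_i=0$ unless $X_i$ is in the cell. Bounding KL divergence by $\chi^2$ divergence gives $|\mathbf E\zeta_i|\le72\mu\Delta^2$ under either type. Given the types, it follows that
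$$\mathbf Ee^{\pm64Z}\le\exp\{n\mu\Delta^2(72\cdot64+144\cdot64^2)\}\le e^L.$$
So $\mathbf P(|Z|>\Lambda)\le2e^{-3L}$. With probability at least $1-2/n$, all cells have $|Z|\le\Lambda$. On this event, the types are independent under the posterior, and each cell is bad with probability in $[e^{-2\Lambda}/8,\ 1/8]$.

*Jumps are risky.* Condition on the data and the training randomness, and assume that all cells have $|Z|\le\Lambda$. In block $b$, put $\alpha_j=\mathbb P(A>t_{b,j}\mid X\in\text{cell }j)$. Call $j$ a *jump* if
$$\alpha_j>3\sum_{i<j}\alpha_i+\frac\eta{\mu\Delta}.$$
This definition depends only on the returned rule. Suppose block $b$ has a jump, and let $j$ be the first one. Put $t=t_{b,j}$ and $\alpha_i'=\mathbb P(A\le t\mid X\in\text{cell }i)$. If cell $j$ is bad, Step 1 gives
$$R_t(A)-R_t(\pi)\ge\mu\Delta\Big(\alpha_j-3\sum_{i<j}\alpha_i\Big)+\mu\Delta\sum_{i>j}\alpha_i'\big(1-4\,\mathbb I\{i\text{ is bad}\}\big).$$
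By Markov's inequality, the last sum is nonnegative with posterior probability at least $1/2$, independently of cell $j$. Thus each block with a jump forces $\mathrm{Harm}(A)>\eta$ with posterior probability at least $e^{-2\Lambda}/16$. The events used here are independent across blocks.

Let $\mathcal E$ be the event that at least $B/2$ blocks have a jump. Harmlessness implies
$$\delta\ge\big(\mathbf P(\mathcal E)-2/n\big)\big(1-\exp\{-Be^{-2\Lambda}/32\}\big).$$
By (9), $Be^{-2\Lambda}\ge\delta e^{L/56}\ge320\delta$ for large $n$. The last factor is then at least $1-e^{-10\delta}\ge6\delta$. Hence $\mathbf P(\mathcal E)\le1/4$.

*Without jumps, little is gained.* In a block with no jump, induction gives $\alpha_j\le4^{j-1}\eta/(\mu\Delta)\le1/4$. In the deterministic variant, $\alpha_j\in\{0,1\}$ and the first $j$ with $\alpha_j=1$ is a jump. So there a block with no jump has all $\alpha_j=0$.

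Let $\beta$ be the total mass of the bad cells, so that $\mathbf E\beta\le e^{-\Lambda}$. On a good cell, $A\le t_{b,j}$ implies $p-A\ge\Delta$. Outside $\mathcal E$, the blocks with no jump have mass at least $1/10$. Therefore
$$\mathrm{Reg}_2=\mathbb E(A-p)^2-16\Delta^2\beta\ge\tfrac3{40}\Delta^2\,\mathbb I_{\mathcal E^c}-17\Delta^2\beta.$$
The mean of the right side is at least $\Delta^2/20$ for large $n$.

If $L\ge48\log n$, the prior gives $P_0$ probability at least $1-1/n$. Then $\mathcal E^c$ has probability at least $3/4-1/n$ under $P_0$, where $\beta=0$. This proves (i).

For (ii), take $t=t_{1,m}$. Inputs outside the block have $q=p$, so they contribute nonnegatively to $R_t(A)-R_t(q)$. Inputs inside contribute $(p-t)\mathbb I\{A\le t\}$. Hence
$$\mathrm{Reg}_\infty\ge\tfrac3{20}\Delta\,\mathbb I_{\mathcal E^c}-4\Delta\beta,$$
whose mean is at least $\Delta/10$ for large $n$. ∎

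**Step 3: Completing the proof.** Choose a small constant $c_1$, then a large constant $k_0$, and then a small constant $c$. The assumption $\lambda\le c$ makes $n$ large. If $\delta\le1/n$, then $\log(B/\delta)\ge L/2$. Raising $\eta$ only enlarges the class of harmless refinements, so we may do so freely.

*Part (a), when $\eta\ge\lambda^{2/3}$.* Take
$$m=1,\qquad \Delta=c_1\lambda/\eta,\qquad B=\lfloor\Delta/(20\eta)\rfloor.$$
We have $B\ge1$ whenever $\eta^2\le c_1\lambda/20$. Then $4\eta\le\mu\Delta\le8\eta$ and $\mu\Delta^2\le8c_1\lambda$. Also $\Delta\le B\Delta\le c_1^2$ and $B\le n$. Proposition B.4 gives regret of order $(\lambda/\eta)^2$.

*Part (a), when $k_0\le k_2\le1/\lambda$.* Take
$$m=\lfloor k_2/4\rfloor,\qquad \Delta=c_1(k_2\lambda)^{1/3},\qquad B=\lfloor1/(15\Delta)\rfloor.\tag{10}$$
Then $\mu\Delta^2\le48c_1^3\lambda$ and $Bm\le n/c_1$. For large $k_0$,
$$4^m\eta\le\frac{e^{0.35k_2}}{e^{k_2}-e}\,\lambda^{2/3}\le12c_1^2k_2^{-1/3}\lambda^{2/3}\le\mu\Delta.$$
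Proposition B.4 gives regret of order $(k_2\lambda)^{2/3}$.

*Part (a), remaining cases.* If $k_2>1/\lambda$, including $\eta=0$, raise $\eta$ until $k_2=1/\lambda$. If $\eta<\lambda^{2/3}$ and $k_2<k_0$, raise $\eta$ to $\lambda^{2/3}$, which satisfies $\eta^2\le c_1\lambda/20$. In both cases the resulting bound is at least a constant times $\Psi_2$.

Now suppose $1/n<\delta\le1/10$ and $e^{-\sqrt n}\le\eta\le n^{-3/5}$. The first choice above has $B\gtrsim n^{1/5}$, and (10) has $B\gtrsim(\sqrt n/\log n)^{1/3}$. Hence $B\ge n^{1/7}$ for large $n$, and $\log(B/\delta)\ge L/7$ still holds.

*Part (b).* Since $\eta\le c\sqrt\lambda$, we have $k_\infty\ge k_0$. Raise $\eta$ if necessary so that $k_\infty\le1/\lambda$. Take
$$B=1,\qquad m=\lfloor k_\infty/4\rfloor,\qquad \Delta=c_1\sqrt{k_\infty\lambda}.$$
Then $\mu\Delta^2\le2c_1^2\lambda$, and $\mu\Delta\ge\frac45c_1\sqrt{\lambda/k_\infty}\ge4^m\eta$. Apply Proposition B.4(ii).

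*Part (c).* Raise $\eta$ to $\lambda$ if it is smaller. Take
$$B=1,\qquad \Delta=c_1\lambda/\eta,\qquad m=\lfloor\Delta/(10\eta)\rfloor.$$
Then $1\le m\le n$, $2\eta\le\mu\Delta\le4\eta$ and $\mu\Delta^2\le4c_1\lambda$. Apply the deterministic variant of Proposition B.4. ∎

### B.5 Proof of Corollary 5.3

*Sufficiency.* Consider the histogram regression estimate on $[0,1]^d$ with cubes of side $n^{-1/(d+2)}$. It is $L^2$-consistent for every $P$. Its risk is $O(n^{-2/(d+2)})$ uniformly over input distributions and 1-Lipschitz $p$ (Györfi et al., 2002, Theorems 4.2 and 4.3).

Fit this estimate on half of the data, and call it $q$. Run RAP on the other half with $\eta=\delta=e^{-s}/2$, where $s=\max\{s_n,2\log n\}$. For $n<6$, return the anchor. The expected harm is at most $\eta+\delta\le e^{-s_n}$. Since $L$ and $k_2$ are $O(s)$, Theorem 5.1(a) gives
$$\mathbf E\,\mathbb E(A-p)^2\le\mathbf E\,\mathbb E(q-p)^2+O\big((s^2/n)^{2/3}\big).$$
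This proves sufficiency in both parts.

*Necessity.* By Markov's inequality, expected harm at most $e^{-s}$ implies $(e^{-s/2},e^{-s/2})$-harmlessness. Place the hard family on the first coordinate axis. Under $P_0$, the function $p=q$ is 1-Lipschitz and $\mathrm{Reg}_2=\mathbb E(A-p)^2$.

For (a), suppose $s_n\ge a\sqrt n$ along a subsequence, where $0<a\le1$. Take
$$s=a\sqrt n,\qquad B=1,\qquad m=\lfloor s/4\rfloor,\qquad \Delta=\varepsilon a.$$
Conditions (9) and $L\ge48\log n$ hold for large $n$. The anchor and $P_0$ depend only on $a$. The risk under $P_0$ is at least $\Delta^2/20$ along the subsequence, so consistency fails.

For (b), suppose $s_n/n^{(d-1)/(2d+4)}\to\infty$ along a subsequence. Put $s=\min\{s_n,\sqrt n\}$. For large $n$ in the subsequence, we have $L\asymp k_2\asymp s$, $k_0\le k_2\le1/\lambda$ and $L\ge48\log n$. With the choice (10), the risk under $P_0$ is at least a constant times $(s^2/n)^{2/3}$. This is not $O(n^{-2/(d+2)})$. ∎

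### B.6 Proof of Theorem 4.1

Let $X$ be uniform on $M=2n+3$ points. Let $o$ be the uniform distribution on the first three classes. Let the $u_x$ be $M$ distinct unit vectors that are supported on these classes and have coordinate sum zero.

Put $R=1/8$, $\pi(x)=o+Ru_x$ and $q(x)=o$. Independently make each $x$ *bad* with probability $1/200$. The label distribution is $p(x)=o+2Ru_x$ at bad points and $p(x)=o$ elsewhere.

Probabilities below include the prior and the sample. A test input is absent from the sample with probability at least $1/2$. On that event, its type is independent of its forecast $A$. Let $\chi$ be the conditional probability, on that event, that $\|A-o\|_2>R/2$.

If $\chi\ge1/2$, the mean of the Brier regret $\mathbb E\|A-p\|_2^2-\mathbb E\|o-p\|_2^2$ is at least
$$\frac{199}{200}\cdot\frac14\cdot\frac{R^2}4-\frac{4R^2}{200}\ge\frac{R^2}{25}.$$

Suppose instead that $\chi<1/2$. Choose $R'<R$ larger than both $R/2$ and $R\max_{x\ne x'}\langle u_x,u_{x'}\rangle$. Consider a user who can abstain, with payoff zero, or place one bet. There is a bet for each bad point $x$, and it pays $u_{x,y}-R'\in[-1,1]$ on label $y$. Her loss is $(1-\text{payoff})/2$.

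Under the anchor she bets exactly at the bad points, where she earns $2R-R'\ge R$ in expectation. This is her best possible action at every input. Under a forecast with $\|A-o\|_2\le R/2$, she abstains. The mean harm is therefore at least
$$\frac R2\cdot\frac1{200}\cdot\frac14=\frac R{1600}.$$

In either case, some distribution in the support of the prior attains the stated average. ∎
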